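\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bssigma}{{\boldsymbol{\sigma}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sg}{\mathsf{s}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A phase transition in risk-averse optimal feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
It is investigated whether the Riccati feedback associated with the entropic risk measure remains local in space as the domain grows. For a heat equation on a $d$-dimensional torus of side $L$, with distributed control and independent uniform sources on the unit cells, the answer changes at a critical time horizon $T_c$, which depends on the risk-aversion parameter $\theta$. For horizons $T<T_c$ the feedback gain decays exponentially in space, uniformly in $L$ and in the data. For $T>T_c$ the gain at any time in $(T_c,T)$ diverges as $L\to\infty$, for all sufficiently small constant data. The critical horizon is infinite if $d=1$. If $d\ge2$ and $\theta$ is large, it is of order $\theta^{-2/5}$, and the divergence has the exact order $L^{d/2}$. The same threshold governs whether the quadratic convergence of the sequential quadratic programming method is uniform in $L$. Both regimes of the gain are also established for a weak random reaction coefficient, for $d\ge2$ and one choice of periodic data.
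\end{abstract}

\section{Introduction}
Feedback control of spatially extended systems relies on locality. Under uniform stabilizability and detectability conditions, the optimal input at one point depends only weakly on the state far away, and the gain is bounded independently of the size of the system \cite{BPD,SLQWA}. This justifies decentralized controllers and domain decomposition.

For partial differential equations (PDEs) with random coefficients, risk-averse objectives are often built from the entropic risk measure \cite{GKKSS,BGSV}. Guth and Kunisch \cite{GK} constructed a feedback law for such objectives by a sequential quadratic programming (SQP) method, and showed that the method converges locally quadratically on a fixed domain. Their Riccati equation contains a covariance with respect to an exponentially weighted distribution of the parameters. This term couples every two points of the domain. We ask whether the feedback is nevertheless local when the uncertainties at different places are independent.

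To make this precise, let $L$ be an even integer, $D=(\bbR/L\bbZ)^d$, $H=L^2(D)$, and $A_0=\Delta-1$. Given $y_0\in H$ and $g\in\mathcal C([0,T];H)$, consider
\begin{align}\label{eq:J}
\min_{u\in L^2(0,T;H)}J(u),\qquad J(u):=\frac12\int_0^T\Big(\mathcal R_\theta\big(\|y(\cdot;t)-g(t)\|_H^2\big)+\|u(t)\|_H^2\Big)\dd t,
\end{align}
subject to $y(\bssigma;0)=y_0$ and one of the equations
\begin{align}
\dot y&=A_0y+c(\bssigma)+u&&\text{(random source)},\label{eq:S}\\
\dot y&=A_0y+\varepsilon c(\bssigma)y+u,\quad 0<\varepsilon\le1&&\text{(random reaction coefficient)}.\label{eq:R}
\end{align}
Equation \eqref{eq:R} is of the type used in the experiments of \cite{GK}. Equation \eqref{eq:S} fits the framework of \cite{GK} once a scalar state equal to one is appended. Both systems are exponentially stable, fully actuated and fully observed.

\paragraph{Uncertain parameters}
The torus consists of the $N=L^d$ cells $O_j=j+[0,1)^d$, where $j\in\Lambda:=(\bbZ/L\bbZ)^d$. With $\one_j$ the characteristic function of $O_j$, we set $c(\bssigma):=\sum_{j\in\Lambda}\sigma_j\one_j$. The $\sigma_j$ are independent and uniform on $[-1,1]$.

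\paragraph{Entropic risk measure}
For $\theta>0$ let $\mathcal R_\theta(X):=\theta^{-1}\log\bbE[\ee^{\theta X}]$. This functional is additive over independent summands. Keeping $\theta$ fixed as $L\to\infty$ therefore keeps the attitude towards the risk in each cell fixed.

\paragraph{Main results}
For \eqref{eq:S} we identify a critical horizon $T_c=T_c(\theta,d)\in(0,\infty]$. It is infinite if $d=1$ or $\theta\le\frac12$, and of order $\theta^{-2/5}$ if $d\ge2$ and $\theta$ is large (Lemma~\ref{lem:Tc}).
\begin{itemize}
\item If $T<T_c$, the gain decays exponentially in space, uniformly in $L$, the data and the control at which the objective is expanded (Theorem~\ref{thm:local}).
\item If $T_c<t<T$, the gain at time $t$ diverges with $L$ for all sufficiently small constant $y_0$ and $g$. The reason is that the optimal control steers the weighted distribution to a point of phase coexistence and holds it there. For large $\theta$ the gain has the exact order $L^{d/2}$ (Theorem~\ref{thm:nonlocal}).
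\item In a cellwise maximum norm, the SQP method satisfies a quadratic error estimate uniformly in $L$ if $T<T_c$. If $T>T_c$, even a uniform linear estimate fails for zero data (Theorem~\ref{thm:SQP}).
\end{itemize}
For \eqref{eq:R} with a particular periodic initial state and target, the gain is local if $\theta\varepsilon^2$ is small. It has order $L^{d/2}$ if $d\ge2$, $\theta\varepsilon^2$ is large and $\varepsilon$ is small (Theorem~\ref{thm:reaction}). We do not prove a sharp threshold for this equation.

\paragraph{Related work}
Spatial decay is known for translation-invariant regulators \cite{BPD}, for networks \cite{SLQWA,ZM}, for nonlinear problems on graphs \cite{SAZ,GS}, and for PDE constraints \cite{GSW}. In these works the objective couples the state locally, whereas for \eqref{eq:J} this is the property in question. Locality can fail when stabilizability or detectability degenerate \cite{JB}, and exponential criteria with Gaussian noise can become infinite \cite{Jac}. Neither happens here, since $J$ is finite and uniformly strongly convex for all $\theta$ and $L$. Decay of correlations is linked to decentralized decisions in \cite{GGW}. Transitions of other kinds appear in \cite{ABMS}, for the moments of noisy networks, and in \cite{BWK}, for the choice between two targets. To our knowledge, a loss of locality caused by risk aversion has not been established before. The tools that we borrow from statistical mechanics are credited where they are used. The sharp threshold rests on \cite{ABF} and \cite{DSS}.

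\subsection{Notation}
We write $|i-j|$ for the maximum-norm distance on $\Lambda$ or $\bbZ^d$, and $\|x\|_j:=\|x\|_{L^2(O_j)}$. For $S\subseteq\Lambda$, the function $\one_S:=\sum_{j\in S}\one_j$ is also used as a multiplication operator. Constants $C,\mu,c_1,\ldots$ are positive and never depend on $L$. Those in upper bounds are also uniform in time on $[0,T]$. The symbol $\asymp$ denotes two-sided bounds with such constants. An operator $K$ acting on functions on $D$, or on $(t,T)\times D$, is called \emph{uniformly local} if
\[
\|\one_iK\one_j\|\le C\ee^{-\mu|i-j|}\qquad\text{for all }i,j\in\Lambda .
\]
Such operators are bounded uniformly in $L$ by the Schur test. Their sums and products are again uniformly local.

\section{Problem formulation}
Let $A(\bssigma):=A_0+\varepsilon c(\bssigma)$, with $\varepsilon=0$ in the case of \eqref{eq:S}. The kernel of $\ee^{sA(\bssigma)}$ is nonnegative and dominated by the heat kernel. Hence this semigroup is contractive, and for \emph{every} $\mu>0$
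\begin{align}\label{eq:heat}
\|\one_i\ee^{sA(\bssigma)}\one_j\|\le C_\mu\ee^{-\mu|i-j|},\qquad 0\le s\le T.
\end{align}
Problem \eqref{eq:J} has a unique solution $u_\star$, with state $y_\star$ \cite[Sect.~2]{GK}.

\paragraph{The feedback gain}
Let $\bar y$ be the state belonging to some control. Denote by $\omega(s)$ the distribution of $\bssigma$ whose density is proportional to $\exp(\theta\|\bar y(\bssigma;s)-g(s)\|_H^2)$. The quadratic approximation of \eqref{eq:J} at $\bar y$ is solved by the feedback $u=-B^*(\Pi(T-t)y+h(t))$ of \cite[Thm.~4.1]{GK}. Here $\Pi$ is the Riccati operator on the space of random states, and $B$ embeds the deterministic functions into that space. A deterministic change $x\in H$ of the state changes the input by $-K(t)x$, where
\[
K(t):=B^*\Pi(T-t)B\in\mathcal L(H)
\]
is the \emph{gain}. We only use its variational characterization, which may also serve as its definition:
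\begin{align}\label{eq:K}
\langle K(t)x,x\rangle_H=\min_{v\in L^2(t,T;H)}\int_t^T\Big(\|v\|_H^2+\bbE_{\omega(s)}\|z\|_H^2+2\theta\Var_{\omega(s)}X\Big)\dd s,
\end{align}
where
\[
\dot z=A(\bssigma)z+v,\quad z(t)=x,\qquad X(\bssigma;s):=\langle\bar y(\bssigma;s)-g(s),z(\bssigma;s)\rangle_H.
\]
Unless stated otherwise, $\bar y=y_\star$. We write $z^\xi$ and $X^\xi$ to show the dependence on $\xi=(x,v)$. The integral in \eqref{eq:K} is a quadratic form in $\xi$. Its operator $\mathcal H$ has blocks $\mathcal H_{xx},\mathcal H_{xv},\mathcal H_{vx},\mathcal H_{vv}$. For $t=0$ it is the Hessian of $J$ with respect to $(y_0,u)$.

\paragraph{A criterion for locality}
Only the variance in \eqref{eq:K} can destroy locality.

\begin{lemma}\label{lem:crit}
Suppose that for all $\xi,\xi'$ supported in $O_i$ and $O_j$, respectively,
\begin{align}\label{eq:crit}
\theta\,\big|\Cov_{\omega(s)}(X^\xi,X^{\xi'})\big|\le C\ee^{-\mu|i-j|}\|\xi\|\|\xi'\|,\qquad t\le s\le T.
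\end{align}
Then $\mathcal H$, $\mathcal H_{vv}^{-1}$ and $K(t)$ are uniformly local.
\end{lemma}
\begin{proof}
For $\mathcal H$ this follows from \eqref{eq:heat} and \eqref{eq:crit}. For the inverse we use the argument of Combes and Thomas \cite{CT}. Fix $j$, and let $\mathsf W$ be multiplication by $\sum_k\ee^{\kappa|k-j|}\one_k$. For small $\kappa>0$ the Schur test gives
\[
\|\mathsf W\mathcal H_{vv}\mathsf W^{-1}-\mathcal H_{vv}\|\le C\sum_k\ee^{-\mu|k|}(\ee^{\kappa|k|}-1)\le\tfrac12 .
\]
Since $\mathcal H_{vv}\ge1$, we get $\|\mathsf W\mathcal H_{vv}^{-1}\mathsf W^{-1}\|\le2$, and so $\|\one_i\mathcal H_{vv}^{-1}\one_j\|\le2\ee^{-\kappa|i-j|}$. Finally, $K(t)=\mathcal H_{xx}-\mathcal H_{xv}\mathcal H_{vv}^{-1}\mathcal H_{vx}$.
\end{proof}
In particular, the risk-neutral gain ($\theta=0$) is uniformly local for every $T$.

\paragraph{An upper bound for every risk aversion}
The next estimate holds whether or not the gain is local.

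\begin{lemma}\label{lem:upper}
Consider \eqref{eq:S}, or \eqref{eq:R} with $\|\bar y(\bssigma;s)-g(s)\|_j\le C$ for all $\bssigma,s,j$. Then $\|\one_SK(t)\one_S\|\le C|S|^{1/2}$ for all $S\subseteq\Lambda$. In particular, $\|\one_iK(t)\one_j\|\le C$ and $\|K(t)\|\le CL^{d/2}$.
\end{lemma}
\begin{proof}
In both cases $\Var X\le C\sup_\bssigma(\sum_j\|z\|_j)^2$. For \eqref{eq:S} this holds because $z$ is deterministic and the random part of $\bar y$ is bounded by one. Let $x=\one_Sx$ and $\delta=|S|^{-1/2}$. Choose $v(s)=-\delta^{-1}\ee^{(s-t)A_0}x$ for $s\le t+\delta$, and $v=0$ afterwards. Then $z=z_0+z_1$, where
\[
z_0(s)=\Big(1-\frac{s-t}{\delta}\Big)_+\ee^{(s-t)A_0}x,\qquad z_1(s)=\int_t^s\ee^{(s-r)A(\bssigma)}\varepsilon c(\bssigma)z_0(r)\dd r .
\]
By \eqref{eq:heat}, $\sum_j\|z(s)\|_j$ is at most $C|S|^{1/2}\|x\|_H$ for $s\le t+\delta$, and at most $C\delta|S|^{1/2}\|x\|_H$ afterwards. The integral in \eqref{eq:K} is therefore bounded by $C(\delta^{-1}+1+\delta|S|)\|x\|_H^2$.
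\end{proof}

\section{The weighted distribution as a ferromagnet}
Up to Section~\ref{sec:SQP} the state equation is \eqref{eq:S}. Its solution is
\[
y(\bssigma;t)=m(t)+\sum_j\sigma_j\chi_j(t),\qquad \chi_j(t):=\int_0^t\ee^{sA_0}\one_j\dd s\ge0,
\]
where $\dot m=A_0m+u$ and $m(0)=y_0$. With $\rho(t):=1-\ee^{-t}$ we have $\sum_j\chi_j(t)=\rho(t)=\int_D\chi_0(t)$. Expanding the square shows that $\omega(t)$ has a density proportional to
\begin{align}\label{eq:gibbs}
\exp\Big(\sum_{i,j}W(i-j)\sigma_i\sigma_j+\sum_jh_j\sigma_j\Big),
\end{align}
with couplings $W=W_t^L$ and fields $h_j$ given by
\[
W_t^L(i-j):=\theta\langle\chi_i(t),\chi_j(t)\rangle_H,\qquad h_j=2\theta\langle m(t)-g(t),\chi_j(t)\rangle_H .
\]
The couplings are positive for $t>0$ and increase with $t$. The control enters only through the fields. Let $W_t$ denote the couplings on $\bbZ^d$ obtained with $\bbR^d$ in place of $D$. They decay faster than any exponential, their sum is $\theta\rho(t)^2$, and $W_t^L(k)=\sum_{n\in\bbZ^d}W_t(k+Ln)$.

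For a constant field $h$, let $Np_L(t,h)$ be the logarithm of the expected value of \eqref{eq:gibbs}. Set $M_L:=\partial_hp_L$, which is the weighted mean of $\sigma_0$. The functions $p_L(t,\cdot)$ are even and convex, and they converge as $L\to\infty$ \cite{Geo}. The right derivative of the limit at $h=0$ is the spontaneous magnetization $M_*(t)$ of $W_t$. By convexity,
\begin{align}\label{eq:Mstar}
\liminf_{L\to\infty}M_L(t,h)\ge M_*(t)\quad(h>0),\qquad\lim_{h\downarrow0}\limsup_{L\to\infty}M_L(t,h)=M_*(t).
\end{align}

\subsection{Correlation inequalities}
Write $\langle\cdot\rangle_{S,W,h}$ for the expectation defined by \eqref{eq:gibbs} on a finite set $S$ of sites, with even couplings $W\ge0$. We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $h\ge0$, all moments are nonnegative and nondecreasing in $W$ and $h$ (Griffiths; see \cite[Ch.~3]{FV}).
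\item\label{F2} For fields of arbitrary signs, $0\le\Cov_{S,W,h}(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_{S,W,0}$. The lower bound is the FKG inequality. The upper bound is due to Ding, Song and Sun \cite[Cor.~1.3, Rem.~1.5]{DSS}.
\item\label{F3} For $0\in S\subset\Lambda$ and $j\notin S$ (Simon and Lieb; see \cite{DCT}),
\[
\langle\sigma_0\sigma_j\rangle_{\Lambda,W,0}\le2\sum_{k\in S,\,l\notin S}\langle\sigma_0\sigma_k\rangle_{S,W,0}\,W(l-k)\,\langle\sigma_l\sigma_j\rangle_{\Lambda,W,0}.
\]
\item\label{F4} The function $M_L(t,\cdot)$ is concave on $[0,\infty)$ \cite{GHS}.
\item\label{F5} Let $W$ be summable on $\bbZ^d$ with zero spontaneous magnetization, and let $0\le W'\le\lambda W$ for some $\lambda<1$. Then $\sum_k\sup_S\langle\sigma_0\sigma_k\rangle_{S,W',0}<\infty$ \cite{ABF}.
\end{enumerate}
The inequalities \ref{F1}--\ref{F4} are usually stated for variables with values $\pm1$. They pass to uniform variables through the binary expansion $\sigma_j=\sum_{n\ge1}2^{-n}s_{j,n}$ with independent signs $s_{j,n}$, which keeps all couplings nonnegative; this is the method of \cite{Gri}. The same expansion shows that the law proportional to $\ee^{W(0)\sigma^2}\dd\sigma$ on $[-1,1]$ lies in the Griffiths--Simon class. Fact \ref{F5} is the sharpness theorem of \cite{ABF} for this law, combined with \ref{F1}.

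\subsection{The critical horizon}
By \ref{F1} and \eqref{eq:Mstar}, $M_*$ is nondecreasing. We define
\[
T_c:=\inf\{t>0:M_*(t)>0\},\qquad\inf\emptyset:=\infty.
\]

\begin{lemma}\label{lem:Tc}
One always has $T_c>0$. If $d=1$ or $\theta\le\frac12$, then $T_c=\infty$. If $d\ge2$, then $T_c\asymp\theta^{-2/5}$ for all sufficiently large $\theta$, with constants depending only on $d$.
\end{lemma}
\begin{proof}
For $d=1$ the Gibbs measure is unique because $\sum_k|k|W_t(k)<\infty$ \cite[Sect.~8.3]{Geo}, and so $M_*=0$. In any dimension, suppose that $\phi:=2\sum_{k\ne0}W_t(k)<1$. Summing \ref{F3} over $j\neq0$, with $S=\{0\}$, gives $\sum_j\langle\sigma_0\sigma_j\rangle_{\Lambda,W_t^L,0}\le(1-\phi)^{-1}$. By \ref{F2} this bounds $\partial_hM_L$, and hence $M_*(t)=0$. Since $\phi<2\theta$, this covers $\theta\le\frac12$.

Next, on $\bbR^d$,
\[
W_t(k)=\theta\int_0^t\!\!\int_0^t\ee^{-s-s'}\langle\one_0,\ee^{(s+s')\Delta}\one_k\rangle\dd s\dd s' .
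\]
For $0<s\le2$, the sum of $\langle\one_0,\ee^{s\Delta}\one_k\rangle$ over $k\ne0$ is of order $\sqrt s$, and so is the term of each nearest neighbor. For $t\le1$, both $\phi$ and the nearest-neighbor couplings are thus of order $\theta t^{5/2}$. This gives the lower bounds on $T_c$. For the upper bound, use \ref{F1} to delete all couplings except those between the first binary digits of nearest neighbors. What remains is the Ising model at an inverse temperature of order $\theta t^{5/2}$. For $d\ge2$ it has positive spontaneous magnetization once this number is large \cite[Ch.~3]{FV}.
\end{proof}

\section{Locality of the feedback law below the critical horizon}
Arbitrary data produce fields of arbitrary size and sign. As in \cite{BD}, inequality \ref{F2} reduces all of them to the zero field.

\begin{lemma}\label{lem:decay}
Let $T<T_c$. For all $t\le T$ and $h\in\bbR^\Lambda$,
\[
0\le\Cov_{\Lambda,W_t^L,h}(\sigma_i,\sigma_j)\le C\ee^{-\mu|i-j|},
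\]
with constants depending only on $d,\theta,T$.
\end{lemma}
\begin{proof}
Choose $T<T'<T_c$. We claim that $\chi_0(T')\ge(1+\delta)\chi_0(T)$ on $\bbR^d$ for some $\delta>0$. At Euclidean distance at least $\sqrt{2dT'}$ from $O_0$, the function $\ee^{s\Delta}\one_0$ increases with $s\in(0,T']$, so the ratio there is at least $\rho(T')/\rho(T)$. On the remaining bounded set, $\chi_0(T')-\chi_0(T)$ has a positive lower bound and $\chi_0(T)\le1$. This proves the claim. Hence $W_T\le(1+\delta)^{-2}W_{T'}$, and \ref{F5} applies to $W'=W_T$.

Let $S=\{k:|k|\le r\}$ and consider
\[
2\sum_{k\in S,\,l\notin S}\langle\sigma_0\sigma_k\rangle_{S,W_T,0}\,W_T(l-k)\,\ee^{\mu|l|}.
\]
For $\mu=0$ this tends to zero as $r\to\infty$, by \ref{F5} and dominated convergence. Fix $r$, and then $\mu>0$, so that it is below $\frac12$. For large $L$ the corresponding sum on $\Lambda$, with $W_T^L$, is below $\frac34$. By \ref{F3}, the number $a:=\max_j\ee^{\mu|j|}\langle\sigma_0\sigma_j\rangle_{\Lambda,W_T^L,0}$ satisfies $a\le\max\{\ee^{\mu r},\frac34a\}$, so $a\le\ee^{\mu r}$. The finitely many remaining $L$ only affect $C$. We conclude by \ref{F1} and \ref{F2}.
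\end{proof}

\begin{theorem}\label{thm:local}
Consider \eqref{eq:J} subject to \eqref{eq:S}, with $T<T_c$. There are $C,\mu>0$, depending only on $d,\theta,T$, such that
\[
\|\one_iK(t)\one_j\|\le C\ee^{-\mu|i-j|}
\]
for all $L$, all $t\in[0,T]$, all data, and the state $\bar y$ of any control. Moreover, if two initial states $y_0,y_0'$ differ only on $O_j$, their optimal controls satisfy
\[
\|u_\star-u_\star'\|_{L^2((0,T)\times O_i)}\le C\ee^{-\mu|i-j|}\|y_0-y_0'\|_H .
\]
\end{theorem}
\begin{proof}
Up to a deterministic term, $X^\xi=\sum_k\sigma_k\langle\chi_k,z^\xi\rangle_H$. If $\xi$ is supported in $O_i$, then $|\langle\chi_k,z^\xi\rangle_H|\le C\ee^{-|k-i|}\|\xi\|$ by \eqref{eq:heat}. Lemma~\ref{lem:decay} now gives \eqref{eq:crit}, and Lemma~\ref{lem:crit} gives the first claim. By the implicit function theorem, the derivative of $y_0\mapsto u_\star$ is $-\mathcal H_{vv}^{-1}\mathcal H_{vx}$. It is uniformly local with constants independent of $y_0$. Integration from $y_0$ to $y_0'$ gives the second claim.
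\end{proof}

\section{Long-range order for large risk aversion}
The growth rate of the gain will follow from a lower bound on the variance of the averaged parameters. We prove it in a form that also covers \eqref{eq:R}, where a change of sign is a symmetry only together with a translation. The proof is a Peierls argument. It uses the thick contours of Pirogov--Sinai theory \cite[Ch.~7]{FV} and the shift that Dobrushin introduced for antiferromagnets \cite{Dob}.

Let $e$ be the first unit vector of $\Lambda$. For $\tau\in[-1,1]^\Lambda$ set $(\Theta\tau)_i:=-\tau_{i+e}$ and $\bar\tau:=N^{-1}\sum_i\tau_i$.

\begin{lemma}\label{lem:peierls}
Let $d\ge2$ and $a_0,a_1,\delta>0$. There are $\eta_0,\beta_1,L_1>0$ with the following property. Let
\[
F(\tau)=\sum_{i,j}Q(i-j)\tau_i\tau_j+\sum_iV_i(\tau),
\]
where $Q$ is even, $0\le Q(k)\le a_1\ee^{-|k|}$, and $Q(k)\ge a_0$ for $|k|\le1$. Let the $V_i$ be continuously differentiable, with
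\[
|V_i|\le\eta_0,\qquad|\partial_jV_i|\le\eta_0\ee^{-|i-j|},\qquad V_i\circ\Theta=V_{i+e}.
\]
Then, for $\beta\ge\beta_1$ and $L\ge L_1$, the distribution with density proportional to $\ee^{\beta F}$ satisfies $\langle\bar\tau\rangle=0$ and $\langle\bar\tau^2\rangle\ge1-\delta$.
\end{lemma}
\begin{proof}
The first claim follows from $F\circ\Theta=F$. Let $R$ be a large integer, $\eta_0\le1\le\beta$, and $\kappa:=\ee^{-R/2}+\eta_0$. In this proof $C$ depends only on $d$ and $a_1$. Up to an additive constant, $F=-\sum_i\Phi_i$, where
\[
\Phi_i(\tau):=\sum_jQ(i-j)(1-\tau_i\tau_j)-V_i(\tau).
\]
We have $\Phi_i\ge-\eta_0$, $|\partial_j\Phi_i|\le C\ee^{-|i-j|}$, and $\Phi_i\circ\Theta=\Phi_{i+e}$. Further, $|\Phi_i(\tau)|\le C\kappa$ if $\tau\equiv1$ or $\tau\equiv-1$ on $U_i:=\{j:|j-i|<R\}$.

\emph{Step 1: clusters.}
Divide each coordinate circle into $n=\lfloor L/R\rfloor\ge10$ intervals with lengths between $R$ and $2R$. The resulting boxes form the graph $(\bbZ/n\bbZ)^d$, on which distances are again measured in the maximum norm. We ignore the null set where some $\tau_i=0$. Call a box \emph{bad} if $\sign\tau$ is not constant on the $3^d$ boxes within distance one of it, and \emph{good} otherwise. A \emph{cluster} is a maximal set of bad boxes connected by steps of length at most four.

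Let $\sg$ assign to each box the sign of $\tau$ at a fixed site of that box. \emph{Mark} the nearest-neighbor edges across which $\sg$ changes. Both ends of a marked edge are bad. A union $\Gamma$ of clusters is \emph{removable} if there is a function $\sg_\Gamma$ from the boxes to $\{\pm1\}$ that changes exactly across the marked edges in $\Gamma$. We normalize it to equal one at a fixed box.

A cluster $\gamma$ with fewer than $n$ boxes is removable. Indeed, each elementary square has an even number of marked edges, and they all belong to one cluster. In each coordinate direction, one of the $n^{d-1}\ge n$ closed lines misses $\gamma$. The squares and these $d$ lines generate all cycles modulo two, so every cycle has an even number of marked edges in $\gamma$. The union of all clusters with at least $n$ boxes is removable as well: multiply $\sg$ by the functions $\sg_\gamma$ of the smaller clusters.

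\emph{Step 2: removal.}
Let $\Gamma$ be removable, with $|\Gamma|$ boxes. Let $\Gamma_k$ be the set of sites in boxes within distance $k$ of $\Gamma$. Then $|\Gamma_3|\le(14R)^d|\Gamma|$, and the boxes that make up $\Gamma_4\setminus\Gamma_0$ are good. We regard $\sg$ and $\sg_\Gamma$ as functions of the sites.

Define $\hat\tau:=\sg$ on $\Gamma_3\setminus\Gamma_0$ and $\hat\tau:=\tau$ elsewhere. This changes no sign. At a site $i$ of a good box, all variables within distance $R$ have the same sign, so $\sign(\tau_i)\partial_iF\ge-C\kappa$ along the segment from $\tau$ to $\hat\tau$. Hence
\begin{align}\label{eq:P1}
F(\hat\tau)\ge F(\tau)-C\kappa|\Gamma_3|.
\end{align}
Let $\Omega_\pm:=\{i\notin\Gamma_1:\sg_\Gamma(i)=\pm1\}$, and define
\[
\tau':=\hat\tau\ \text{ on }\Omega_+,\qquad\tau':=\Theta\hat\tau\ \text{ on }\Omega_-,\qquad\tau':=\sg\,\sg_\Gamma\ \text{ on }\Gamma_1 .
\]
On $\Gamma_2\setminus\Gamma_0$ we have $\hat\tau=\sg$. There we also have $\Theta\hat\tau=-\sg$, except at sites $j$ with $j+e\in\Gamma_0$, which are at distance at least $R$ from $\Omega_\pm$. In particular, $\tau'=\sg\,\sg_\Gamma$ on $\Gamma_2$. Moreover, $\sg\,\sg_\Gamma$ is constant on $U_i$ for $i\in\Gamma_1$, and $\sg_\Gamma$ is constant on $U_i$ for $i\notin\Gamma_1$. It follows that, on $U_i$,
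\begin{itemize}
\item $\tau'\equiv1$ or $\tau'\equiv-1$, if $i\in\Gamma_1$;
\item $\tau'=\hat\tau$ if $i\in\Omega_+$, and $\tau'=\Theta\hat\tau$ if $i\in\Omega_-$.
\end{itemize}

A lattice path that leaves $\Omega_+$ or $\Omega_-$ must enter $\Gamma_1$. For given $k$, at most $d|k||\Gamma_1|$ sites $i\in\Omega_\pm$ therefore satisfy $i+k\notin\Omega_\pm$. Consequently,
\begin{align}\label{eq:P2}
\sum_{i\in\Omega_+}|\Phi_i(\tau')-\Phi_i(\hat\tau)|+\sum_{i\in\Omega_-}|\Phi_i(\tau')-\Phi_{i+e}(\hat\tau)|\le C|\Gamma_1|\sum_{|k|\ge R}|k|\ee^{-|k|}\le C\kappa|\Gamma_1|.
\end{align}
The sets $(\Omega_-+e)\setminus\Omega_-\subseteq\Gamma_1$ and $\Omega_-\setminus(\Omega_-+e)$ have the same cardinality. For $i$ in the first set, $U_i\subseteq\Gamma_2\setminus\Gamma_0$, so $\hat\tau\equiv\pm1$ on $U_i$. On the second set we use $\Phi_i\ge-\eta_0$. This gives
\begin{align}\label{eq:P3}
\sum_{i\in\Omega_-}\Phi_{i+e}(\hat\tau)\le\sum_{i\in\Omega_-}\Phi_i(\hat\tau)+C\kappa|\Gamma_1|.
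\end{align}
Finally, the $3^d$ boxes around a bad box contain two neighboring sites of opposite signs. Thus
\begin{align}\label{eq:P4}
\sum_{i\in\Gamma_1}\Phi_i(\hat\tau)\ge3^{-d}a_0|\Gamma|-\eta_0|\Gamma_1|,\qquad\sum_{i\in\Gamma_1}\Phi_i(\tau')\le C\kappa|\Gamma_1|.
\end{align}
Adding \eqref{eq:P1}--\eqref{eq:P4} yields $F(\tau')-F(\tau)\ge(3^{-d}a_0-C\kappa R^d)|\Gamma|$. We fix $R$, and then take $\eta_0$ small, so that the bracket is at least $a_2:=3^{-d}a_0/2$.

\emph{Step 3: probability of a removable set.}
Fix $\Gamma$ and the values of $\sg$ on the boxes of $\Gamma_3$. There are at most $2^{7^d|\Gamma|}$ choices of these values, and they determine $\sg_\Gamma$. The map $\tau\mapsto\tau'$ then copies the coordinates outside $\Gamma_3$, up to sign, to distinct sites. It assigns prescribed values $\pm1$ to the other $|\Gamma_3|$ sites. Moving each prescribed value by at most $1/\beta$ changes $\beta F$ by at most $C|\Gamma_3|$ in total. With $Z:=\bbE[\ee^{\beta F}]$ we obtain $\bbE[\ee^{\beta F(\tau')}]\le(C\beta)^{|\Gamma_3|}Z$. By Step 2, a given set $\Gamma$ is a removable union of clusters with probability at most $\lambda^{|\Gamma|}$, where
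\[
\lambda:=2^{7^d}(C\beta)^{(14R)^d}\ee^{-a_2\beta}\to0\qquad(\beta\to\infty).
\]

\emph{Step 4: conclusion.}
At most $C^q$ possible clusters with $q$ boxes contain a given box. Applying Step 3 to the union of the clusters with at least $n$ boxes, we see that such a cluster exists with probability at most $\exp(n^d\sum_{q\ge n}(C\lambda)^q)-1$.

If there is none, then $\sg=\pm\prod_\gamma\sg_\gamma$. Suppose in addition that $\sign\tau_i\ne\sign\tau_j$. Then the box of $i$ or of $j$ is bad, or $\sg_\gamma(i)\ne\sg_\gamma(j)$ for some cluster $\gamma$. A cluster with $q<n/4$ boxes lies in a cube of side $4q$. The complement of this cube is connected, so $\sg_\gamma$ is constant there. In every case, some cluster with $q$ boxes comes within distance $4q$ of the box of $i$ or of $j$. This has probability at most $2\sum_{q\ge1}(9q)^d(C\lambda)^q$. Both bounds tend to zero as $\beta\to\infty$, uniformly in $L,i,j$.

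It remains to compare $\tau_i$ with its sign. By Jensen's inequality and the estimate used in Step 3, $\beta\langle F\rangle\ge\log Z\ge\beta F(1,\dots,1)-N\log(C\beta)$. On the other hand, $F(1,\dots,1)-F(\tau)\ge a_0\sum_i(1-\tau_i^2)-2\eta_0N$. Therefore
\[
\frac1N\sum_i\langle|\tau_i-\sign\tau_i|\rangle\le\frac1N\sum_i\langle1-\tau_i^2\rangle\le\frac1{a_0}\Big(2\eta_0+\frac{\log(C\beta)}\beta\Big).
\]
The claim follows for small $\eta_0$ and large $\beta_1$.
\end{proof}

\section{Loss of locality beyond the critical horizon}\label{sec:non}
Among constant fields, a ferromagnet has coexisting phases only at $h=0$. One might therefore expect the transition to be visible only for specially tuned data. We show that the optimal control performs this tuning itself.

\paragraph{Reduction to a scalar problem}
Let $y_0$ and $g$ be constant in space and time. By uniqueness, $u_\star$ is invariant under the translations of $\Lambda$. For such controls all fields equal $2\theta\rho\zeta$, where $\zeta(t)$ is the spatial mean of $m(t)-g$. Replacing the control by its spatial mean preserves $\zeta$ and increases neither $\|u\|_H$ nor $\|m-g\|_H$. Hence $u_\star$ is constant in space, and it minimizes
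\begin{align}\label{eq:scalar}
\frac{J(u)}N=\frac12\int_0^T\Big(u^2+\zeta^2+\frac1\theta p_L(t,2\theta\rho\zeta)\Big)\dd t,\qquad\dot\zeta=-\zeta-g+u .
\end{align}

\paragraph{Optimality condition}
Set $G(t,\zeta):=\rho(t)M_L(t,2\theta\rho(t)\zeta)$. For $t>0$ this function is odd and strictly increasing in $\zeta$, with limit $\rho(t)$ as $\zeta\to\infty$. For $\zeta\ge0$ it is nondecreasing in $t$ by \ref{F1} and concave in $\zeta$ by \ref{F4}. The optimality condition for \eqref{eq:scalar} is $\dot u=u+\zeta+G(t,\zeta)$ with $u(T)=0$. Eliminating $u$ gives
\begin{align}\label{eq:EL}
\ddot\zeta=2\zeta+g+G(t,\zeta),\qquad\zeta(0)=y_0-g,\qquad\dot\zeta(T)=-\zeta(T)-g .
\end{align}
Evaluating these relations at a positive maximum or a negative minimum shows that $|\zeta|\le\zeta_{\max}:=\max\{|y_0-g|,|g|\}$.

\begin{theorem}\label{thm:nonlocal}
Consider \eqref{eq:J} subject to \eqref{eq:S}, with $d\ge2$ and constants $y_0,g$. Let $0<t_1<T$ and $|g|<b<\rho(t_1)$, and set
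\[
\ell:=\Big(\frac{24\,\zeta_{\max}}{b-|g|}\Big)^{1/2},\qquad I:=\{t:t_1+\ell<t<T-\ell\}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $b<\rho(t_1)M_*(t_1)$, then $\zeta\to0$ uniformly on $I$ as $L\to\infty$, and $\|K(t)\|\to\infty$ for every $t\in I$.
\item There is $\theta_1=\theta_1(d,t_1,b)$ such that, for $\theta\ge\theta_1$, the hypothesis of (i) holds and $\|K(t)\|\asymp L^{d/2}$ as $L\to\infty$, for every $t\in I$.
\end{enumerate}
In particular, if $T_c<t<T$, then $\|K(t)\|\to\infty$ for all $(y_0,g)$ in a neighborhood of the origin of $\bbR^2$.
\end{theorem}
\begin{proof}
(i) Let $\nu:=(b-|g|)/3$, so that $\ell=(8\zeta_{\max}/\nu)^{1/2}$. Define $\eta(t)$ for $t\in[t_1,T]$, and a number $\eta_L$, by
\[
G(t,\eta(t))=|g|+\nu,\qquad G(t_1,\eta_L)=b .
\]
The function $\eta$ is continuous and nonincreasing, and $0<\eta\le\eta_L$. By \eqref{eq:Mstar}, $\eta_L\to0$.

Let $(\alpha,\alpha')$ be a component of $\{t\in(t_1,T):|\zeta(t)|>\eta(t)\}$. On it, \eqref{eq:EL} gives $|\zeta|''\ge\nu$. Comparing the value at the midpoint with those at the ends, we find
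\begin{align}\label{eq:length}
\frac\nu8(\alpha'-\alpha)^2\le\max\{|\zeta(\alpha)|,|\zeta(\alpha')|\}.
\end{align}
Thus $\alpha'-\alpha\le\ell$. If the component meets $I$, both ends lie in $(t_1,T)$, and $|\zeta|=\eta$ there. By convexity, $|\zeta|\le\eta(\alpha)$ on the component. This proves that $|\zeta|\le\eta_L$ on $I$.

Let $r:=(|g|+2\nu)/(|g|+\nu)>1$ and $E:=\{t\in I:|\zeta(t)|>r\eta(t)\}$. A component that meets $E$ satisfies $\eta(\alpha')\le\eta(\alpha)/r$. For such a component, \eqref{eq:length} gives
\[
\alpha'-\alpha\le\sqrt{8\eta(\alpha)/\nu}\le C_1\big(\sqrt{\eta(\alpha)}-\sqrt{\eta(\alpha')}\big).
\]
The components are disjoint and $\eta$ is monotone, so summation yields $|E|\le C_1\sqrt{\eta_L}$. For $s\in I\setminus E$, concavity gives $G(s,|\zeta(s)|)\le r(|g|+\nu)=b-\nu$, whereas $G(s,\eta_L)\ge b$. Using concavity once more,
\begin{align}\label{eq:slope}
\partial_\zeta G(s,\zeta(s))\ge\nu/\eta_L\qquad\text{for }s\in I\setminus E .
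\end{align}

Now take $x\equiv1$ in \eqref{eq:K}. The minimizer is invariant under the translations of $\Lambda$. Let $\bar v,\bar z$ be the spatial means of $v,z$, so that $\dot{\bar z}=-\bar z+\bar v$ and $\bar z(t)=1$. Up to a deterministic term, $X=\rho\bar z\sum_j\sigma_j$, and hence $2\theta\Var X=N\bar z^2\partial_\zeta G$. Since $\|x\|_H^2=N$,
\[
\|K(t)\|\ge\int_t^T\big(\bar v^2+\partial_\zeta G(s,\zeta(s))\,\bar z^2\big)\dd s .
\]
Let $t\in I$ and $\delta:=2C_1\sqrt{\eta_L}$. For large $L$ we have $[t,t+\delta]\subset I$ and $\ee^{-\delta}\ge\frac34$. If $\bar z\ge\frac12$ on this interval, the integral is at least $\nu\delta/(8\eta_L)$ by \eqref{eq:slope}. Otherwise $\int_t^{t+\delta}|\bar v|\dd s\ge\frac14$, and the integral is at least $1/(16\delta)$. In both cases
\begin{align}\label{eq:lower}
\|K(t)\|\ge c_1\eta_L^{-1/2}\to\infty .
\end{align}

(ii) Choose $b/\rho(t_1)<b'<1$. We apply Lemma~\ref{lem:peierls} with $Q=W_{t_1}^L/\theta$, $V_i=0$ and $\beta=\theta$. For large $\theta$ and $L$, the zero-field distribution, being symmetric, gives probability at least $\frac14$ to the event $\sum_j\sigma_j\ge b'N$. For $h>0$, convexity then gives
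\[
M_L(t_1,h)\ge\frac{p_L(t_1,h)-p_L(t_1,0)}h\ge b'-\frac{\log4}{Nh}.
\]
Hence $M_*(t_1)\ge b'$ and $\eta_L\le C/N$. The claim follows from \eqref{eq:lower} and Lemma~\ref{lem:upper}.

For the last statement, take $t_1\in(T_c,t)$ and $b=\frac12\rho(t_1)M_*(t_1)$. Then $\ell\to0$ as $(y_0,g)\to0$.
\end{proof}

\begin{remark}
The divergence is a long-range effect. By Lemma~\ref{lem:upper}, every block $\one_iK(t)\one_j$ stays bounded. Hence the truncation $K_R:=\sum_{|i-j|\le R}\one_iK(t)\one_j$ has norm at most $C(2R+1)^d$. Under the hypothesis of (i), its relative error $\|K(t)-K_R\|/\|K(t)\|$ tends to one for every fixed $R$ and $t\in I$. For $T<T_c$, in contrast, Theorem~\ref{thm:local} gives $\|K(t)-K_R\|\le C\ee^{-\mu R/2}$ for all $L$.
\end{remark}

\section{Convergence of the quadratic approximation on large domains}\label{sec:SQP}
The state equation is affine. One step of \cite[Algorithm~1]{GK}, expanded at the state of a control $u$, is therefore the Newton step $\mathcal N(u):=u-J''(u)^{-1}\nabla J(u)$. To compare domains of different sizes we use the norm
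\[
\|u\|_*:=\max_{j\in\Lambda}\|u\|_{L^2((0,T)\times O_j)} .
\]

\begin{theorem}\label{thm:SQP}
Consider \eqref{eq:J} subject to \eqref{eq:S}.
\begin{enumerate}[label=(\roman*)]
\item If $T<T_c$, then $\|\mathcal N(u)-u_\star\|_*\le C\|u-u_\star\|_*^2$ for all $u$, with $C$ independent of $L$ and of the data.
\item If $T>T_c$ and $y_0=g=0$, then $u_\star=0$, and the constant controls $u_\alpha\equiv\alpha$ satisfy
\[
\lim_{\alpha\downarrow0}\liminf_{L\to\infty}\frac{\|\mathcal N(u_\alpha)\|_*}{\|u_\alpha\|_*}=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By the proof of Theorem~\ref{thm:local}, $J''(u)^{-1}$ is uniformly local, and so it is uniformly bounded for $\|\cdot\|_*$. It suffices to show that $J''$ is uniformly Lipschitz continuous in the induced operator norm.

Let $\kappa_{ijk}$ be the third cumulant of $\sigma_i,\sigma_j,\sigma_k$ under \eqref{eq:gibbs}. It is the derivative of $f(h_k):=\Cov(\sigma_i,\sigma_j)$. Lemma~\ref{lem:decay} bounds $f$ on all of $\bbR$, and $f''$ is a fourth cumulant of variables bounded by one. Landau's inequality $\|f'\|_\infty^2\le2\|f\|_\infty\|f''\|_\infty$ yields $|\kappa_{ijk}|\le C\ee^{-\mu|i-j|/2}$. By symmetry the same holds for each pair of indices, so $\sum_{i,j}|\kappa_{ijk}|\le C$.

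For controls $v,v',v''$ with responses $z,z',z''$ from the zero state,
\[
J'''(u)[v,v',v'']=4\theta^2\int_0^T\sum_{i,j,k}\kappa_{ijk}\langle\chi_i,z\rangle_H\langle\chi_j,z'\rangle_H\langle\chi_k,z''\rangle_H\dd t .
\]
By \eqref{eq:heat}, $|\langle\chi_i,z\rangle_H|\le C\|v\|_*$, and likewise for $z'$. If $v''$ is supported in one cell and has norm one, then $\sum_k|\langle\chi_k,z''\rangle_H|\le C$. The expression is then at most $C\|v\|_*\|v'\|_*$ in absolute value, as required.

(ii) The functional $J$ is even, so $u_\star=0$. For $u_\alpha$ we have $\zeta=\alpha\rho$. Let $v:=\mathcal N(u_\alpha)-u_\alpha$, and let $\bar v,\bar z$ be the spatial means of $v$ and of its response. Testing the Newton equation with the constant control $1$ gives
\[
\int_0^T\big(\alpha+\alpha\rho^2+\rho\,G(t,\alpha\rho)\big)\dd t=-\int_0^T\Big(\bar v+\big(1+\partial_\zeta G(t,\alpha\rho)\big)\rho\bar z\Big)\dd t .
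\]
By concavity, $\alpha\rho\,\partial_\zeta G(t,\alpha\rho)\le2(G(t,\alpha\rho)-G(t,\alpha\rho/2))$. Therefore
\[
\int_0^T\rho\,G(t,\alpha\rho)\dd t\le C\,\frac{\|v\|_*}\alpha\Big(\alpha+\int_0^T\big(G(t,\alpha\rho)-G(t,\alpha\rho/2)\big)\dd t\Big).
\]
We apply \eqref{eq:Mstar} and Fatou's lemma, noting that $|G|\le1$. As $L\to\infty$, the lower limit of the left-hand side is at least $\int_0^T\rho^2M_*\dd t>0$. The upper limit of the bracket tends to zero with $\alpha$. Since $\|u_\alpha\|_*=\alpha\sqrt T$, the claim follows.
\end{proof}

\section{Random reaction coefficient}
We turn to \eqref{eq:R}, with the data
\begin{align}\label{eq:data}
y_0(x)=\prod_{k=1}^d\sin(\pi x_k),\qquad g(t)=\ee^{tA_0}y_0=\ee^{-(1+d\pi^2)t}y_0 .
\end{align}
The target is thus the uncontrolled trajectory of the mean system. The state is no longer affine in $\bssigma$, and $\omega$ is no longer of the form \eqref{eq:gibbs}.

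\paragraph{Rescaling}
Let $\beta:=\theta\varepsilon^2$, $w:=(y-g)/\varepsilon$ and $\tilde u:=u/\varepsilon$. Then
\begin{align}\label{eq:w}
\dot w=A(\bssigma)w+c(\bssigma)g+\tilde u,\qquad w(0)=0,
\end{align}
and $J(u)=\varepsilon^2J_\varepsilon(\tilde u)$, where $J_\varepsilon(\tilde u):=\frac12\int_0^T(\mathcal R_\beta(\|w\|_H^2)+\|\tilde u\|_H^2)\dd t$. The distribution $\omega(s)$ has a density proportional to $\ee^{\beta F}$, with $F:=\|w(\cdot;s)\|_H^2$. For $\varepsilon=0$ and $\tilde u=0$, the solution of \eqref{eq:w} is
\[
w^0(s)=\sum_j\tau_j\tilde\chi_j(s),\qquad\tau_j:=(-1)^{j_1+\dots+j_d}\sigma_j,\qquad\tilde\chi_j(s):=\int_0^s\ee^{(s-r)A_0}\one_j|g(r)|\dd r .
\]

\paragraph{Symmetry}
The map $x\mapsto-x(\cdot+e)$ fixes $g$. It transforms \eqref{eq:w} into the same equation with the parameters $(\sigma_{j+e})_j$, that is, with $\tau$ replaced by $\Theta\tau$. By uniqueness it fixes the optimal control $\tilde u_\star$. The same holds for the other unit vectors. Thus $\tilde u_\star$ has the same norm on every cell, and the optimal state satisfies
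\begin{align}\label{eq:sym}
\|w(\Theta\tau;s)\|_i=\|w(\tau;s)\|_{i+e}.
\end{align}
The function $w^0$ satisfies this relation as well.

\begin{lemma}\label{lem:w}
Let $w$ be the rescaled optimal state and $\partial_j:=\partial/\partial\sigma_j$. With constants depending only on $d$, $T$ and an arbitrary $\mu>0$,
\begin{gather*}
\|w\|_i\le C,\qquad\|\partial_jw\|_i\le C\ee^{-\mu|i-j|},\qquad\sum_i\|\partial_j\partial_kw\|_i\le C\ee^{-\mu|j-k|},\\
\|w-w^0\|_i\le C\sqrt\varepsilon,\qquad\|\partial_j(w-w^0)\|_i\le C\varepsilon\ee^{-\mu|i-j|}.
\end{gather*}
\end{lemma}
\begin{proof}
We have $\|\tilde u_\star\|^2\le2J_\varepsilon(0)\le CN$. For controls of this size, the solutions of \eqref{eq:w} for $\varepsilon$ and for $0$ have norm at most $C\sqrt N$ and differ by at most $C\varepsilon\sqrt N$. Since $|\mathcal R_\beta(Y)-\mathcal R_\beta(Y')|\le\sup|Y-Y'|$, we get $|J_\varepsilon-J_0|\le C\varepsilon N$ at these controls. The risk term of $J_0$ is even and convex, and so it is minimal at zero. Hence
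\[
\tfrac12\|\tilde u_\star\|^2\le J_0(\tilde u_\star)-J_0(0)\le J_\varepsilon(\tilde u_\star)-J_\varepsilon(0)+C\varepsilon N\le C\varepsilon N .
\]
By symmetry, $\|\tilde u_\star\|_*\le C\sqrt\varepsilon$.

The five bounds now follow in turn from \eqref{eq:heat} and Duhamel's formula. The functions $\partial_jw$ and $\partial_j\partial_kw$ solve the equation with generator $A(\bssigma)$ and sources $\one_j(g+\varepsilon w)$ and $\varepsilon(\one_j\partial_kw+\one_k\partial_jw)$. The functions $w-w^0$ and $\partial_j(w-w^0)$ solve the equation with generator $A_0$ and sources $\varepsilon cw+\tilde u_\star$ and $\varepsilon(c\,\partial_jw+\one_jw)$.
\end{proof}

For small $\beta$ we use the covariance estimate under Dobrushin's condition \cite{Foe,Geo}. It reads as follows. Suppose that changing $\sigma_k$ changes the conditional law of $\sigma_j$, given all other variables, by at most $\mathsf C_{jk}$ in total variation. Let the matrix $\mathsf C$ be symmetric with row sums below one. Then
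\begin{align}\label{eq:foellmer}
|\Cov(Y,Y')|\le\sum_{j,k}\operatorname{osc}_j(Y)\sum_{n\ge0}(\mathsf C^n)_{jk}\operatorname{osc}_k(Y'),
\end{align}
where $\operatorname{osc}_j$ is the largest oscillation in the variable $\sigma_j$.

\begin{theorem}\label{thm:reaction}
Consider \eqref{eq:J} subject to \eqref{eq:R}, with the data \eqref{eq:data}.
\begin{enumerate}[label=(\roman*)]
\item There is $\beta_0=\beta_0(d,T)>0$ such that the gain is uniformly local whenever $\theta\varepsilon^2\le\beta_0$.
\item Let $d\ge2$ and $0<t<T$. There are $\varepsilon_1,\beta_1>0$, depending on $d,t,T$, such that $\|K(t)\|\asymp L^{d/2}$ as $L\to\infty$ whenever $\varepsilon\le\varepsilon_1$ and $\theta\varepsilon^2\ge\beta_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:w}, $|\partial_j\partial_kF|\le C\ee^{-|j-k|}$. We may therefore take $\mathsf C_{jk}=C\beta\ee^{-|j-k|}$. For small $\beta$, the entries of $\sum_n\mathsf C^n$ are at most $2\ee^{-|j-k|/2}$. Let $\xi$ be supported in $O_i$. The function $\partial_jz^\xi$ solves the equation with generator $A(\bssigma)$ and source $\varepsilon\one_jz^\xi$. Hence \eqref{eq:heat} and Lemma~\ref{lem:w} give $|\partial_j\langle w,z^\xi\rangle_H|\le C\ee^{-|i-j|}\|\xi\|$. Since $X^\xi=\varepsilon\langle w,z^\xi\rangle_H$, estimate \eqref{eq:foellmer} yields \eqref{eq:crit}, and Lemma~\ref{lem:crit} applies.

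(ii) The upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:w}. For $s\in[t,T]$, the function $F$ has the form required in Lemma~\ref{lem:peierls}, with
\[
Q(i-j)=\langle\tilde\chi_i(s),\tilde\chi_j(s)\rangle_H,\qquad V_i=\|w\|_i^2-\|w^0\|_i^2 .
\]
The constants $a_0,a_1$ depend only on $d,t,T$, by \eqref{eq:heat} and the positivity of the heat kernel. By Lemma~\ref{lem:w} and \eqref{eq:sym}, the conditions on $V_i$ hold once $C\sqrt\varepsilon\le\eta_0$. Thus $\Var_{\omega(s)}\bar\tau\ge\frac12$ for large $\beta$ and $L$.

We have $|\langle w,1\rangle_H-N\bar\tau\int_D\tilde\chi_0(s)|\le C\sqrt\varepsilon N$, and the integral has a positive lower bound on $[t,T]$. For small $\varepsilon$, the standard deviation of $\langle w,1\rangle_H$ under $\omega(s)$ is therefore at least $c_1N$.

Take $x\equiv1$ in \eqref{eq:K}, let $v$ be the minimizer, and set $\delta:=N^{-1/2}$. The semigroup is contractive and $\|A(\bssigma)1\|_H\le2\sqrt N$. Hence
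\[
\|z(\bssigma;s)-1\|_H\le2\delta\sqrt N+\sqrt\delta\,\|v\|_{L^2(t,T;H)}\qquad(t\le s\le t+\delta).
\]
Suppose that $\|v\|_{L^2(t,T;H)}^2\le c_2N^{3/2}$. If $c_2$ is small and $L$ is large, then on this interval
\[
|\langle w,z-1\rangle_H|\le C(2\delta+\sqrt{c_2})N\le\tfrac12c_1N .
\]
The standard deviation of $\langle w,z\rangle_H$ is then at least $\frac12c_1N$, and the variance term in \eqref{eq:K} contributes at least $\frac12\beta c_1^2N^{3/2}$. Whether or not the supposition holds, we obtain
\[
\langle K(t)1,1\rangle_H\ge\min\{c_2,\tfrac12\beta c_1^2\}\,N^{3/2}.
\]
Division by $\|1\|_H^2=N$ completes the proof.
\end{proof}

\section{Conclusions and outlook}
Local dynamics, independent uncertainties and a strongly convex objective do not guarantee a local risk-averse feedback. For the heat equation with a random source, locality of the gain and size-independent quadratic convergence of the SQP method hold for all data below a critical horizon. Both fail beyond it. The gain diverges for an open set of constant data, because the optimal control drives the effective field to zero. A weak random reaction coefficient shows the same two regimes of the gain for the data \eqref{eq:data}.

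Three questions remain open: the case $T=T_c$, the rate $L^{d/2}$ in the whole range $T>T_c$ rather than for large $\theta$ only, and a sharp threshold for \eqref{eq:R}. For the second, it would suffice to show that the number $\eta_L$ in \eqref{eq:lower} is always of order at most $L^{-d}$.

\end{document}
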